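\documentclass[a4paper,11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\Gap}{\mathrm{Gap}_R}
\newcommand{\M}{\mathrm{M}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\lecx}{\le_{\mathrm{cx}}}
\newcommand{\leS}{\le_{\mathrm{S}}}
\newcommand{\tP}{\tilde{P}}
\newcommand{\tpi}{\tilde{\pi}}

\title{Comparing pseudo-marginal MCMCs beyond the convex order}
\author{Claude}
\date{Autonomous unpublished manuscript}

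\begin{document}

\begin{abstract}
Pseudo-marginal Markov chain Monte Carlo algorithms use unbiased estimators in
place of the target density. Andrieu and Vihola proved that two such algorithms
have ordered asymptotic variances when their estimators are convex ordered. In
this paper we remove the order assumption. For two arbitrary families of
estimators, we compare the acceptance probabilities, Dirichlet forms and
asymptotic variances up to an explicit factor, and deduce a bound on the right
spectral gap. The factor involves only the laws of the normalised estimators,
and equals one under the convex order. We also prove a converse: the factor is
bounded over a class of square integrable estimators precisely when a uniform
comparison exists, and the convex order is necessary for a state by state
ordering of Metropolis-Hastings algorithms. For Barker's acceptance rule, the
necessary and sufficient condition is the strictly weaker order of Stieltjes
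transforms. This weaker order ranks Metropolis-Hastings algorithms up to a
factor two, which is sharp. The proofs duplicate the state space and need no
martingale coupling. We apply the results to stratified and randomised
quasi-Monte Carlo estimators with arbitrary integrands.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $\pi$ be a probability distribution on a measurable space
$(\X,\mathcal{X})$, which we wish to explore by Markov chain Monte Carlo (MCMC)
with a proposal kernel $q$. Following \cite[Proposition 1]{tierney}, we set
\[
r(x,y):=\frac{\pi(\ud y)q(y,\ud x)}{\pi(\ud x)q(x,\ud y)}=\frac{1}{r(y,x)}
\]
on the symmetric set where the two measures are equivalent, and $r(x,y):=0$
elsewhere. A proposed move is accepted with probability $c(1,r(x,y))$, where
$c$ is one of
\[
c_\M(w,t):=\min\{w,t\},\qquad c_\B(w,t):=\frac{wt}{w+t},
\]
with $c(0,t)=c(w,0)=0$ and $c(w,\infty)=w$. The first choice is the
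Metropolis-Hastings (MH) rule and the second is Barker's \cite{barker}. Both
functions are symmetric and homogeneous of degree one, and
\begin{equation}\label{eq:two}
c_\B\le c_\M\le 2c_\B .
\end{equation}
Statements without a subscript $\M$ or $\B$ apply to either rule.

The pseudo-marginal algorithm \cite{beaumont,ar} runs with non-negative unbiased
estimators of the density of $\pi$. The estimator at $x$, divided by its mean,
is called a weight, and we denote its law by $Q_x$. Throughout, a \emph{weight
distribution} is a probability measure on $[0,\infty)$ with unit mean, and
families $\{Q_x\}_{x\in\X}$ are assumed to be kernels. The algorithm has
transition probability
\[
\tP(x,w;\ud y\times\ud u):=q(x,\ud y)Q_y(\ud u)\,c\Big(1,r(x,y)\frac{u}{w}\Big)
+\delta_{x,w}(\ud y\times\ud u)\tilde\rho(x,w),
\]
where $\tilde\rho$ is the probability of rejection. It is reversible with
respect to $\tpi(\ud x\times\ud w):=\pi(\ud x)Q_x(\ud w)w$, whose first marginal
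is $\pi$.

We use the following measures of performance. The conditional acceptance rate is
\[
\alpha_{xy}(\tP):=\int Q_x(\ud w)Q_y(\ud u)\,c\big(w,r(x,y)u\big).
\]
For a $\mu$-reversible kernel $\Pi$ with stationary chain $(\Phi_k)$, and
$f\in L^2(\mu)$, the Dirichlet form, right spectral gap and asymptotic variance
are
\begin{gather*}
\mathcal{E}_\Pi(f):=\frac12\int\mu(\ud x)\Pi(x,\ud y)\big(f(x)-f(y)\big)^2,\qquad
\Gap(\Pi):=\inf_{\var_\mu(g)=1}\mathcal{E}_\Pi(g),\\
\var(f,\Pi):=\lim_{n\to\infty}\var\Big(n^{-1/2}\sum_{k=1}^nf(\Phi_k)\Big)\in[0,\infty].
\end{gather*}
Multiplicative comparisons are stated, as in \cite{stl}, for
\[
\sigma^2(f,\Pi):=\var(f,\Pi)+\var_\mu(f),
\]
which is the asymptotic variance of the chain run on a unit rate Poisson clock.
Functions on $\X$ are identified with functions of $(x,w)$ which ignore $w$.

Suppose that two families $\{Q_x^{(1)}\}$ and $\{Q_x^{(2)}\}$ are available,
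leading to kernels $\tP_1$ and $\tP_2$. Their invariant distributions $\tpi_1$
and $\tpi_2$ differ, so Peskun's theorem \cite{peskun,tierney} cannot rank them.
Andrieu and Vihola overcame this with a measurable martingale coupling
\cite{lv}. Write $Q_1\lecx Q_2$ if $Q_1(\phi)\le Q_2(\phi)$ for all convex
$\phi$, and let $\tilde\rho_i^*$ be the $\tpi_i$-essential supremum of the
rejection probability of $\tP_i$.

\begin{thm}[Andrieu and Vihola {\cite[Theorem 10]{av16}}]\label{thm:av}
Consider the MH rule, and assume $Q_x^{(1)}\lecx Q_x^{(2)}$ for all $x$. Then for
all $x,y\in\X$ and $f\in L^2(\pi)$,
\[
\alpha_{xy}(\tP_1)\ge\alpha_{xy}(\tP_2),\qquad
\mathcal{E}_{\tP_1}(f)\ge\mathcal{E}_{\tP_2}(f),\qquad
\var(f,\tP_1)\le\var(f,\tP_2).
\]
Moreover $\Gap(\tP_1)\ge\min\{\Gap(\tP_2),1-\tilde\rho_2^*\}$, and
$\Gap(\tP_1)\ge\Gap(\tP_2)$ if $\pi$ has no atoms.
\end{thm}

The convex order is only partial, and an arbitrarily small perturbation of a
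tail can destroy it. The martingale coupling then ceases to exist, and Theorem
\ref{thm:av} gives no information. An order between the variances of the weights
is no substitute \cite[Example 13]{av16}, and on this evidence Andrieu and Vihola
suggested that their condition is nearly optimal. Two questions remain. How much
worse than $\tP_2$ can $\tP_1$ be when the weights are not ordered? And for
which pairs of weight distributions is a comparison possible at all?

We answer both through an index $\gamma(Q_1,Q_2)\ge1$. If the index is at most
$\gamma$ at every state, then $\sigma^2(f,\tP_1)\le\gamma^2\sigma^2(f,\tP_2)$
(Theorem \ref{thm:main}). For square integrable weights, no factor below
$\gamma$ is valid for all targets and proposals (Theorem \ref{thm:converse}), and
in general the square cannot be improved (Proposition \ref{prop:sharp}). We
compute the index exactly for Barker's rule. For the MH rule we compute it within
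a factor two, and give a second explicit bound which equals one precisely under
the convex order (Theorem \ref{thm:index}).

The closest later results concern particular pairs of estimators. Bornn, Pillai,
Smith and Woodard \cite{bornn} apply Theorem \ref{thm:av} after randomly setting
one estimator to zero. Sherlock, Thiery and Lee \cite{stl} give a tight
comparison of averages of different numbers of exchangeable estimators. Another
line of work \cite{av15,dpdk,dl,alpw,sherlock} compares a pseudo-marginal
algorithm with the noiseless one, and brings out the role of the second moment of
the weights. We are not aware of an earlier comparison of two arbitrary families,
or of a converse to Theorem \ref{thm:av}.

Section \ref{sec:indices} introduces the indices with two simple examples, and
Section \ref{sec:main} states the main results. Section \ref{sec:local} treats a
variational problem attached to a single state. In Section \ref{sec:proofs} we
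pass from one state to the whole chain and prove the converse. Applications and
extremal examples are in Section \ref{sec:applications}, and Section
\ref{sec:discussion} records what is left open.

\section{Departures from the convex order and two simple examples}
\label{sec:indices}

Fix weight distributions $Q_1,Q_2$ and let $W_i\sim Q_i$. For $t>0$ put
\[
m_i(t):=\E[c(W_i,t)]>0,\qquad s_i(t):=1-m_i(t)\ge0,
\]
with a superscript when the rule matters. Thus $s_i^\M(t)=\E[(W_i-t)_+]$ and
$s_i^\B(t)=\E[W_i^2/(W_i+t)]$. It is classical that $Q_1\lecx Q_2$ if and only if
$m_1^\M\ge m_2^\M$; see \cite[Lemma 5]{av16}. Because
$m_i^\B(t)=t-t^2\E[(t+W_i)^{-1}]$, the condition $m_1^\B\ge m_2^\B$ is the
following order, which the convex order implies.

\begin{defn}
The \emph{Stieltjes order} $Q_1\leS Q_2$ holds if
$\E[(t+W_1)^{-1}]\le\E[(t+W_2)^{-1}]$ for all $t>0$.
\end{defn}

We measure the failure of these orders in two explicit ways. An index is infinite
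when no constant meets its defining condition.

\begin{defn}\label{def:explicit}
The \emph{odds ratio} $\kappa(Q_1,Q_2)$ is the least $\lambda\ge1$ such that
\begin{equation}\label{eq:odds}
s_1(t)m_2(t)\le\lambda s_2(t)m_1(t)\qquad\text{for all }t>0.
\end{equation}
Let $D:=(s_1^\M-s_2^\M)_+$ and $D^\downarrow(t):=\sup_{v\ge t}D(v)$. The
\emph{convex order defect} $\eta(Q_1,Q_2)$ is the least $\eta\ge0$ such that for
all $t>0$,
\begin{equation}\label{eq:defect}
D(t)\le\eta\,\E[\min\{W_1,t\}],\qquad
\int_0^tD^\downarrow(v)\,\ud v\le\eta\,\E[W_2\min\{W_2,t\}].
\end{equation}
\end{defn}

Each of $\kappa_\M=1$ and $\eta=0$ is equivalent to $Q_1\lecx Q_2$, while
$\kappa_\B=1$ is equivalent to $Q_1\leS Q_2$. Adding $m_1m_2\le\lambda m_1m_2$ or
$s_1s_2\le\lambda s_1s_2$ to \eqref{eq:odds} shows that it implies
\begin{equation}\label{eq:oddscons}
m_2\le\lambda m_1\qquad\text{and}\qquad s_1\le\lambda s_2 .
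\end{equation}

\begin{example}\label{ex:contamination}
Let $Q_1=(1-\epsilon)Q+\epsilon Q'$, where $Q\lecx Q_2$ and $W'\sim Q'$ is any
weight with $S:=\E[W'^2]<\infty$. For the MH rule, $m_1\ge(1-\epsilon)m_2$ and
$D^\downarrow(t)\le\epsilon\E[(W'-t)_+]$. The integral in \eqref{eq:defect} is
therefore at most $\epsilon\min\{t,S/2\}$. Jensen's inequality gives
$\E[W_2\min\{W_2,t\}]\ge ts_2^\B(t)\ge t/(1+t)$, so
\[
\eta\le\epsilon\max\{(1-\epsilon)^{-1},1+S/2\}.
\]
If $W_2$ is bounded and $W'$ is not, the convex order fails for every
$\epsilon>0$, and even $\kappa_\M$ is infinite, although the defect is
$O(\epsilon)$.
\end{example}

\begin{example}\label{ex:exponential}
Let $W_1$ be standard exponential and $Q_2=(\delta_0+\delta_2)/2$. By Jensen's
inequality for the probability measure $wQ_1(\ud w)$, we have
$m_1^\B(t)\ge t/(t+2)=m_2^\B(t)$. Hence $Q_1\leS Q_2$. The convex order fails,
because $W_1$ is unbounded.
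\end{example}

The index which governs the algorithms is defined through test functions.

\begin{defn}\label{def:gamma}
An \emph{environment} consists of $b\in\R$ and a measure
$\nu=\sum_{k=1}^np_k\delta_{(t_k,z_k)}$ with $n\ge1$, $p_k>0$, $t_k\in(0,\infty]$
and $z_k\in\R$. It is \emph{anchored} if some $t_k=\infty$. For $\lambda>0$ and
$w\ge0$, let
\begin{equation}\label{eq:psi}
\Psi_\lambda(w):=\sup_{z\in\R}\Big[2bwz-\lambda\int c(w,t)(z-\zeta)^2\,
\nu(\ud t\times\ud\zeta)\Big].
\end{equation}
A number $\lambda\ge1$ is \emph{admissible} if $Q_1(\Psi_\lambda)\le Q_2(\Psi_1)$
for every anchored environment. The \emph{comparison index} $\gamma(Q_1,Q_2)$ is
the least admissible number.
\end{defn}

The environment describes the rest of the chain as seen from one state. We check
in Section \ref{sec:local} that the integrals are finite, and that the admissible
numbers form the interval $[\gamma,\infty)$.

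\section{Main results: Comparing arbitrary pseudo-marginal MCMC}\label{sec:main}

A bar over an index denotes its supremum over the pairs $(Q_x^{(1)},Q_x^{(2)})$,
$x\in\X$. The results below are proved in Sections \ref{sec:local} and
\ref{sec:proofs}.

\begin{thm}\label{thm:main}
Let $\tP_1$ and $\tP_2$ have the same $\pi$, $q$ and acceptance rule, and
arbitrary weight distributions. Suppose that
$K:=\min\{\bar\gamma^2,2\bar\kappa_\B^2\}$ is finite. Then,
\begin{enumerate}[label=(\alph*)]
\item $\alpha_{xy}(\tP_1)\ge K^{-1}\alpha_{xy}(\tP_2)$ for all $x,y\in\X$,
\item $\mathcal{E}_{\tP_1}(f)\ge K^{-1}\mathcal{E}_{\tP_2}(f)$ for all measurable
$f:\X\to\R$,
\item for all $f\in L^2(\pi)$, we have $\sigma^2(f,\tP_1)\le K\sigma^2(f,\tP_2)$,
that is,
\[
\var(f,\tP_1)\le K\var(f,\tP_2)+(K-1)\var_\pi(f),
\]
\item the right spectral gaps satisfy
\[
\frac{1}{\Gap(\tP_1)}\le\frac{K}{\Gap(\tP_2)}+\frac{2}{1-\tilde\rho_1^*}.
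\]
\end{enumerate}
For Barker's rule $K=\bar\kappa_\B^2$, and for the MH rule
\begin{equation}\label{eq:K}
K\le\min\big\{(1+\bar\eta)^2(1+4\bar\eta)^2,\ \bar\kappa_\M^2,\ 2\bar\kappa_\B^2\big\}.
\end{equation}
\end{thm}

The first three inequalities of Theorem \ref{thm:av} are the case $\bar\eta=0$.
When $\bar\eta$ is small, as in Example \ref{ex:contamination}, they persist with
$K=1+O(\bar\eta)$. Under the Stieltjes order, $K=1$ for Barker's rule and $K\le2$
for the MH rule. The explicit values of $K$ come from the next result.

\begin{thm}\label{thm:index}
For every pair of weight distributions,
\begin{enumerate}[label=(\alph*)]
\item $\gamma_\B=\kappa_\B$,
\item $\kappa_\B\le\gamma_\M\le\min\{2\kappa_\B,\kappa_\M\}$,
\item $\eta/2\le\gamma_\M\le(1+\eta)(1+4\eta)$,
\item $\gamma_\M=1$ if and only if $Q_1\lecx Q_2$, and $\gamma_\B=1$ if and only
if $Q_1\leS Q_2$.
\end{enumerate}
\end{thm}

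A single noisy state suffices to show that the index is also a lower bound.

\begin{thm}\label{thm:converse}
Let $1\le C<\gamma(Q_1,Q_2)$, and assume that either $C=1$ or $Q_2$ has finite
variance. There are a finite set $\X=\{0,\ldots,n\}$, a target $\pi$, a proposal
$q$ and a function $f$ such that the algorithms with $Q_0^{(i)}=Q_i$, and
$Q_x^{(i)}=\delta_1$ for $x\ne0$, satisfy
\[
\sigma^2(f,\tP_1)>C\sigma^2(f,\tP_2).
\]
\end{thm}

Take $C=1$. Replacing $Q_2$ by $Q_1$ at a state never increases the asymptotic
variance of an MH algorithm \emph{if and only if} $Q_1\lecx Q_2$. For Barker's
rule the same holds if and only if $Q_1\leS Q_2$. Comparison up to a constant is
characterised as well.

\begin{cor}\label{cor:class}
Let $\mathscr{C}$ be a set of pairs $(Q_1,Q_2)$ in which each $Q_2$ has finite
variance, with $(\delta_1,\delta_1)\in\mathscr{C}$. Fix a rule, and consider all
$\X$, $\pi$, $q$, $f\in L^2(\pi)$ and all families with
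$(Q_x^{(1)},Q_x^{(2)})\in\mathscr{C}$ for every $x$. The following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $\sup_{\mathscr{C}}\kappa_\B<\infty$,
\item $\sup_{\mathscr{C}}\eta<\infty$,
\item there is $C<\infty$ such that always
$\sigma^2(f,\tP_1)\le C\sigma^2(f,\tP_2)$,
\item $\var(f,\tP_2)<\infty$ always implies $\var(f,\tP_1)<\infty$.
\end{enumerate}
\end{cor}

\begin{rem}
Under the convex order, the gap bound of Theorem \ref{thm:av} does not involve
the sum in Theorem \ref{thm:main}(d), and we do not claim to recover it. Without
that order the second term cannot be dropped. Indeed, if $\pi$ has no atoms, then
$\Gap(\tP_1)\le1-\tilde\rho_1^*$ \cite[Theorem 54]{av15}. With $q(x,\cdot)=\pi$
and the weights of Example \ref{ex:exponential} at every state, we have $K\le2$
and $\Gap(\tP_2)>0$, but $\tilde\rho_1^*=1$ and so $\Gap(\tP_1)=0$.
\end{rem}

\begin{rem}
The device of \cite{bornn} can be combined with Theorem \ref{thm:main}. Multiply
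each weight by an independent variable equal to $a\ge1$ with probability $1/a$,
and to zero otherwise. Up to a rescaling of $w$, this turns $\tP$ into
$(1-a^{-1})I+a^{-1}\tP$, and so multiplies $\sigma^2$ by $a$. One may do this to
either family before computing $K$, and then optimise over $a$.
\end{rem}

\section{Variational bounds at a single state}\label{sec:local}

Given an environment, let $A_j(w):=\int c(w,t)\zeta^j\,\nu(\ud t\times\ud\zeta)$
for $j=0,1,2$. For $w>0$, the supremum in \eqref{eq:psi} is attained at
\begin{equation}\label{eq:maximiser}
z=\frac{\lambda^{-1}bw+A_1(w)}{A_0(w)},
\end{equation}
and
\begin{equation}\label{eq:FGH}
\Psi_\lambda=\lambda^{-1}F+2G-\lambda H,\qquad
F:=\frac{b^2w^2}{A_0},\quad G:=\frac{bwA_1}{A_0},\quad H:=A_2-\frac{A_1^2}{A_0}.
\end{equation}
These functions are set to zero at $w=0$. We have
\begin{equation}\label{eq:growth}
0\le F\le\frac{b^2w}{p_k}\Big(1+\frac{w}{t_k}\Big),\qquad
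|G|\le|b|w\max_l|z_l|,\qquad 0\le H\le w\int\zeta^2\,\ud\nu,
\end{equation}
for every $k$. In an anchored environment all three are thus bounded by a
multiple of $w$. Consequently $\lambda\mapsto Q_1(\Psi_\lambda)$ is finite,
continuous and non-increasing, which justifies the claims made after Definition
\ref{def:gamma}.

\begin{lem}\label{lem:rep}
For every anchored environment there are constants $\ell_F,\ell_H\ge0$,
$\ell_G\in\R$ and finite signed measures $\tau_F,\tau_G,\tau_H$ on $(0,\infty)$
such that
\begin{align*}
F(w)&=\ell_Fw+\int\big(w-c(w,t)\big)\tau_F(\ud t),\\
G(w)&=\ell_Gw+\int\big(w-c(w,t)\big)\tau_G(\ud t),\\
H(w)&=\ell_Hw+\int c(w,t)\,\tau_H(\ud t),
\end{align*}
and $\xi^2\tau_F+2\xi\theta\tau_G+\theta^2\tau_H$ is a non-negative measure for
all $\xi,\theta\in\R$.
\end{lem}

The proof is in Appendix \ref{app:rep}. The lemma reduces admissibility to a
question about $2\times2$ matrices. It gives
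\begin{align}\label{eq:difference}
Q_2(\Psi_1)-Q_1(\Psi_\lambda)={}&(1-\lambda^{-1})\ell_F+(\lambda-1)\ell_H\\
&+\int N_{11}\,\ud\tau_F+2\int N_{12}\,\ud\tau_G+\int N_{22}\,\ud\tau_H,\nonumber
\end{align}
where $N=N(t)$ is defined by
\[
N:=\begin{pmatrix}s_2-\lambda^{-1}s_1&s_2-s_1\\ s_2-s_1&\lambda m_1-m_2\end{pmatrix}.
\]
Writing $N_{12}^2=(s_2-s_1)(m_1-m_2)$ and expanding, we find
\begin{equation}\label{eq:det}
\det N=(1-\lambda^{-1})(\lambda s_2m_1-s_1m_2).
\end{equation}
The densities of $\tau_F,\tau_G,\tau_H$ with respect to a dominating measure form
a matrix which is positive semidefinite almost everywhere, as one sees by taking
rational $\xi$ and $\theta$ in the lemma. Hence the second line of
\eqref{eq:difference} is non-negative for any bounded, positive semidefinite
matrix function in place of $N$.

\begin{proof}[Proof of Theorem \ref{thm:index}]
We begin with two necessary conditions, valid for either rule. Let $\lambda$ be
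admissible and $t>0$. The environment $b=0$,
$\nu=\delta_{(t,1)}+\delta_{(t,-1)}+\delta_{(\infty,0)}$ has
$\Psi_\lambda(w)=-2\lambda c(w,t)$, so
\begin{equation}\label{eq:accept}
m_2(t)\le\lambda m_1(t).
\end{equation}
Next take $b=\xi$ and $\nu=\delta_{(\infty,\theta)}+nt\,\delta_{(1/n,0)}$. As
$n\to\infty$, we have $A_0(w)\to w+t$ for $w>0$, and so
\[
F\to\xi^2\frac{w^2}{w+t},\qquad G\to\xi\theta\frac{w^2}{w+t},\qquad
H\to\theta^2\frac{wt}{w+t}.
\]
The bounds \eqref{eq:growth} are uniform in $n$. By dominated convergence, the
matrix $N(t)$ formed with $m_i^\B$ and $s_i^\B$ is positive semidefinite. If
$\lambda>1$, then \eqref{eq:det} yields $\kappa_\B\le\lambda$. Letting
$\lambda\downarrow\gamma$ proves $\kappa_\B\le\gamma$ for both rules.

Conversely, if $\lambda\ge1$ satisfies \eqref{eq:odds}, then $N$ is positive
semidefinite by \eqref{eq:oddscons} and \eqref{eq:det}. By \eqref{eq:difference},
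$\lambda$ is admissible. Thus $\gamma\le\kappa$ for both rules. This proves (a)
and, together with \eqref{eq:accept}, also (d). If $\lambda=\kappa_\B<\infty$,
then \eqref{eq:two} and part (a), applied to the environment $(b,2\nu)$, give
\[
Q_1(\Psi^\M_{2\lambda})\le Q_1(\Psi^\B_{2\lambda})\le Q_2(\Psi^\B_2)\le Q_2(\Psi^\M_1).
\]
This completes (b).

For the lower bound in (c), assume $\gamma_\M<\infty$. By \eqref{eq:accept}, the
first inequality in \eqref{eq:defect} holds with the constant $\gamma_\M-1$. The
second holds with $2\kappa_\B\le2\gamma_\M$, since $D^\downarrow\le s_1^\M$ and,
by \eqref{eq:two} and \eqref{eq:oddscons},
\[
\int_0^ts_1^\M(v)\,\ud v\le\E[W_1\min\{W_1,t\}]\le2ts_1^\B(t)
\le2\kappa_\B ts_2^\B(t)\le2\kappa_\B\E[W_2\min\{W_2,t\}].
\]

For the upper bound in (c) we work with the MH rule, and by (d) we may assume
$0<\eta<\infty$. Put $\lambda:=(1+\eta)(1+4\eta)$. The first inequality in
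\eqref{eq:defect} says that $m_2\le(1+\eta)m_1$, whence $N_{22}\ge4\eta m_2>0$.
By \eqref{eq:det},
\[
\frac{\det N}{N_{22}}=(1-\lambda^{-1})\Big(s_2-\frac{(s_1-s_2)m_2}{N_{22}}\Big)
\ge(1-\lambda^{-1})\Big(s_2-\frac{D}{4\eta}\Big).
\]
Subtracting the right hand side from the entry $N_{11}$ therefore leaves a
positive semidefinite matrix. As $Q_2(F)=\ell_F+\int s_2\,\ud\tau_F$, we deduce
from \eqref{eq:difference} that
\[
Q_2(\Psi_1)-Q_1(\Psi_\lambda)\ge(1-\lambda^{-1})
\Big(Q_2(F)-\frac{1}{4\eta}\int D\,\ud\tau_F\Big).
\]

It remains to bound the last integral. The function
$\phi(w):=F(w)/w=b^2w/A_0(w)$ is bounded and non-decreasing, and $\phi(w)/w$ is
non-increasing. Hence $\hat\phi(v):=\inf_{u>0}(1+v/u)\phi(u)$ is concave and
non-decreasing, with $\phi\le\hat\phi\le2\phi$. Because $A_0$ is non-decreasing,
the right derivative of $F$ satisfies
$\tau_F((0,v])\le F'(v)\le2\phi(v)$. The function $D^\downarrow$ is continuous
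and decreases to zero, so $D^\downarrow(t)=\mu([t,\infty))$ for a finite measure
$\mu$ on $(0,\infty)$. The second inequality in \eqref{eq:defect} states that
\[
\int\psi(v)\,\mu(\ud v)\le\eta\int\psi(v)\,vQ_2(\ud v)
\]
for $\psi(v)=\min\{v,t\}$. Dividing by $t$ and letting $t\downarrow0$ gives the
same for $\psi=1$. It then holds for $\hat\phi$, which is a non-negative mixture
of these functions. By Fubini's theorem,
\[
\int D\,\ud\tau_F\le\int\tau_F((0,v])\,\mu(\ud v)\le2\mu(\hat\phi)
\le4\eta\int\phi(v)\,vQ_2(\ud v)=4\eta Q_2(F).\qedhere
\]
\end{proof}

The environments produced by a general chain need not have finite support.

\begin{lem}\label{lem:general}
Let $\lambda$ be admissible, $b\in\R$ and $\epsilon>0$. Let
$\nu=\epsilon\delta_{(\infty,0)}+\nu'$, where $\nu'$ is a finite measure on
$[0,\infty]\times[-L,L]$ for some $L<\infty$. Then the functions \eqref{eq:psi}
satisfy $Q_1(\Psi_\lambda)\le Q_2(\Psi_1)$.
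\end{lem}

\begin{proof}
Approximate $\nu'$ weakly, on this compact set, by finitely supported measures of
the same mass. Atoms with $t=0$ contribute nothing and may be discarded. The map
$(t,\zeta)\mapsto c(w,t)\zeta^j$ is continuous, so the functions $A_j$, and hence
those in \eqref{eq:FGH}, converge pointwise. By \eqref{eq:growth} they are
dominated by a fixed multiple of $w$.
\end{proof}

\section{Proofs by duplication of the state space}\label{sec:proofs}

Like Andrieu and Vihola, we start from the variational formula used by
Caracciolo, Pelissetto and Sokal \cite{cps}; see \cite[Lemma 16]{av16}. For a
$\mu$-reversible $\Pi$, $f\in L^2(\mu)$ and $\epsilon>0$,
\[
R_\epsilon(f,\Pi):=\big\langle f,((1+\epsilon)I-\Pi)^{-1}f\big\rangle_\mu
=\sup_g\big[2\langle f,g\rangle_\mu-\epsilon\|g\|_\mu^2-\mathcal{E}_\Pi(g)\big].
\]
By density, we may and always do take suprema over bounded measurable functions.
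If $\mu(f)=0$ and $e_f$ is the spectral measure of $f$, then
$\sigma^2(f,\Pi)=\int2(1-s)^{-1}e_f(\ud s)$, whether finite or not
\cite{kv,tierney}. Monotone convergence gives
\begin{equation}\label{eq:variational}
\tfrac12\sigma^2(f,\Pi)=\lim_{\epsilon\downarrow0}R_\epsilon(f,\Pi)
=\sup_g\big[2\langle f,g\rangle_\mu-\mathcal{E}_\Pi(g)\big].
\end{equation}

The weights enter $\mathcal{E}_{\tP}(g)$ at both ends of a move, and so does $g$.
We separate the two ends by placing them in two copies of the state space, each
with its own weights and its own test function. Once one test function is fixed,
the other can be optimised point by point, which is problem \eqref{eq:psi}. The
weights can then be exchanged in one copy at a time.

\begin{prop}\label{prop:resolvent}
If $\lambda:=\bar\gamma<\infty$, then
$R_\epsilon(f,\tP_1)\le\lambda^2R_\epsilon(f,\tP_2)$ for all $\epsilon>0$ and
$f\in L^2(\pi)$.
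\end{prop}

\begin{proof}
Both sides are continuous in $f\in L^2(\pi)$, so let $f$ be bounded. Put
$\lambda_1:=\lambda$ and $\lambda_2:=1$. For $i,j\in\{1,2\}$, define the
sub-probability measure
\[
M_{ij}(\ud x\times\ud w\times\ud y\times\ud u):=
\pi(\ud x)q(x,\ud y)Q_x^{(i)}(\ud w)Q_y^{(j)}(\ud u)\,c\big(w,r(x,y)u\big).
\]
For bounded $g,h$ on $\X\times[0,\infty)$, let
\[
J_{ij}(g,h):=\tpi_i(2fg-\epsilon\lambda_ig^2)+\tpi_j(2fh-\epsilon\lambda_jh^2)
-\lambda_i\lambda_j\int\big(g(x,w)-h(y,u)\big)^2\ud M_{ij},
\]
and set $S_{ij}:=\sup_{g,h}J_{ij}(g,h)$. Where $r(x,y)>0$, we have
$c(w,r(x,y)u)=r(x,y)c(u,r(y,x)w)$. Interchanging $(x,w)$ and $(y,u)$ therefore
maps $M_{ij}$ to $M_{ji}$. It follows that $J_{ij}(g,h)=J_{ji}(h,g)$, and so
$S_{12}=S_{21}$.

Fix $j$ and $h$, and attach to each $x$ the number $b=f(x)$ and the measure
\[
\nu_x:=\epsilon\delta_{(\infty,0)}
+\lambda_j\int q(x,\ud y)Q_y^{(j)}(\ud u)\,\delta_{(r(x,y)u,\,h(y,u))}.
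\]
Neither depends on $i$. The terms of $J_{ij}$ which contain $g$ add up to
\[
\int\pi(\ud x)Q_x^{(i)}(\ud w)\Big[2f(x)wg(x,w)
-\lambda_i\int c(w,t)\big(g(x,w)-\zeta\big)^2\nu_x(\ud t\times\ud\zeta)\Big].
\]
The pointwise maximiser \eqref{eq:maximiser} is jointly measurable in $(x,w)$,
and is bounded by $\|f\|_\infty/\epsilon+\|h\|_\infty$. Writing $\Psi^x$ for the
functions \eqref{eq:psi} associated with $(f(x),\nu_x)$, we obtain
\[
\sup_gJ_{ij}(g,h)=\tpi_j(2fh-\epsilon\lambda_jh^2)
+\int\pi(\ud x)\,Q_x^{(i)}(\Psi^x_{\lambda_i}).
\]
By Lemma \ref{lem:general}, this is no larger for $i=1$ than for $i=2$. Hence
$S_{1j}\le S_{2j}$ for both $j$, and
\[
S_{11}\le S_{21}=S_{12}\le S_{22}.
\]

The functional $J_{22}$ is concave and symmetric, so replacing both $g$ and $h$
by $(g+h)/2$ does not decrease it. (The same symmetrisation appears in
\cite[Lemma 1]{sherlock}.) Thus $S_{22}=\sup_gJ_{22}(g,g)=2R_\epsilon(f,\tP_2)$.
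Finally, since $\lambda\le\lambda^2$,
\[
S_{11}\ge\sup_gJ_{11}(g,g)\ge2\sup_g\Big[2\langle f,g\rangle_{\tpi_1}
-\lambda^2\big(\epsilon\|g\|_{\tpi_1}^2+\mathcal{E}_{\tP_1}(g)\big)\Big]
=\frac{2}{\lambda^2}R_\epsilon(f,\tP_1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Theorem \ref{thm:index} gives the stated values of $K$, and shows that
$\bar\gamma$ and $\bar\kappa_\B$ are both finite. We first prove (a)--(c) with the
factor $\bar\gamma^2$. For (a), apply \eqref{eq:accept} to the weight at $x$ and
then, by symmetry and homogeneity of $c$, to the weight at $y$. Part (b) follows
because
\[
\mathcal{E}_{\tP_i}(f)=\frac12\int\pi(\ud x)q(x,\ud y)\,\alpha_{xy}(\tP_i)
\big(f(x)-f(y)\big)^2 .
\]
For (c), centre $f$ and let $\epsilon\downarrow0$ in Proposition
\ref{prop:resolvent}.

The factor $2\bar\kappa_\B^2$ matters only for the MH rule. There
\eqref{eq:two}, \eqref{eq:variational} and the result for Barker's rule give
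\[
\sigma^2(f,\tP_1^\M)\le\sigma^2(f,\tP_1^\B)\le\bar\kappa_\B^2\sigma^2(f,\tP_2^\B)
\le2\bar\kappa_\B^2\sigma^2(f,\tP_2^\M).
\]
The outer inequalities are the comparison of the two rules found in \cite{lr}.
The same three steps apply to $\alpha_{xy}$, and hence to (b).

For (d), we may assume $a:=1-\tilde\rho_1^*>0$ and $\Gap(\tP_2)>0$. Let
$g\in L^2(\tpi_1)$ be centred and put $f(x):=\int g(x,w)wQ_x^{(1)}(\ud w)$. With
norms in $L^2(\tpi_1)$, we have $\|g\|^2=\|f\|^2+\|g-f\|^2$. Testing
\eqref{eq:variational} with multiples of $g$, and then using (c), gives
\[
\|f\|^4=\langle f,g\rangle_{\tpi_1}^2\le\tfrac12\sigma^2(f,\tP_1)\mathcal{E}_{\tP_1}(g)
\le\frac{K\|f\|^2}{\Gap(\tP_2)}\mathcal{E}_{\tP_1}(g).
\]
Let $p(x,w;\ud y\times\ud u):=q(x,\ud y)Q_y^{(1)}(\ud u)c(1,r(x,y)u/w)$. This
measure is non-increasing in $w\in(0,\infty]$, and its total mass is continuous
in $w$. Let $w^*(x)$ be the supremum of the support of $Q_x^{(1)}$. For
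$\pi$-almost every $x$, the mass of $p(x,w^*(x);\cdot)$ is at least $a$, by
continuity. Therefore
\begin{align*}
2\mathcal{E}_{\tP_1}(g)&\ge\int\pi(\ud x)\,p(x,w^*(x);\ud y\times\ud u)
\int\big(g(x,w)-g(y,u)\big)^2wQ_x^{(1)}(\ud w)\\
&\ge a\|g-f\|^2,
\end{align*}
because the inner integral is at least the variance of $g(x,\cdot)$ under
$wQ_x^{(1)}(\ud w)$. Adding the bounds on $\|f\|^2$ and $\|g-f\|^2$ proves (d).
\end{proof}

For the converse, we realise an environment by a chain on a star.

\begin{proof}[Proof of Theorem \ref{thm:converse}]
We first find an environment with all $t_k$ finite such that
\begin{equation}\label{eq:violation}
Q_2(F)<\infty\qquad\text{and}\qquad Q_1(\Psi_C)>Q_2(\Psi_1).
\end{equation}
If $C=1$, Theorem \ref{thm:index}(d) provides $t$ with $m_1(t)<m_2(t)$, and we
take $b=0$ and $\nu=\delta_{(t,1)}+\delta_{(t,-1)}$. Otherwise, take an anchored
environment showing that $C$ is not admissible, and replace each infinite $t_k$
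by $T<\infty$. This can only increase $\Psi_C$. As $T\uparrow\infty$, the new
$\Psi_1$ converges to the old one. Its $Q_2$-integral converges too, by
\eqref{eq:growth} and the finite variance of $Q_2$. So \eqref{eq:violation} holds
for large $T$.

Multiplying $b$ and $\nu$ by a common positive constant, we may assume
$\sum_kp_k(1+t_k)=1$. For $k=1,\ldots,n$, define
\[
\pi(0):=\sum_lp_l,\qquad\pi(k):=p_kt_k,\qquad q(0,k):=\frac{p_k}{\pi(0)},\qquad q(k,0):=1.
\]
Then $r(0,k)=t_k$ and, with $\zeta_k:=g(k,1)$,
\[
\mathcal{E}_{\tP_i}(g)=\sum_kp_k\int Q_i(\ud w)\,c(w,t_k)\big(g(0,w)-\zeta_k\big)^2 .
\]
For $\zeta\in\R^n$, let $\Psi^\zeta_\lambda$ be \eqref{eq:psi} with $\zeta_k$ in
place of $z_k$. By \eqref{eq:FGH}, $\Theta(\zeta):=Q_2(\Psi_1^\zeta)$ is a finite
concave polynomial of degree at most two. Adding $s$ to all coordinates of
$\zeta$ adds $2bs$ to $\Theta$. The numbers
$b_k:=-\frac12\partial_k\Theta(z_1,\ldots,z_n)$ therefore sum to $-b$, and the
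function $f(0):=b/\pi(0)$, $f(k):=b_k/\pi(k)$ is centred.

Rescaling $g$ in \eqref{eq:variational} and maximising over $g(0,\cdot)$, we get
for $\lambda>0$
\[
\frac{\sigma^2(f,\tP_i)}{2\lambda}
=\sup_{\zeta\in\R^n}\Big[2\sum_kb_k\zeta_k+Q_i(\Psi_\lambda^\zeta)\Big].
\]
Here the pointwise maximiser may be unbounded, but its truncations approach the
stated value by monotone convergence. For $i=2$ and $\lambda=1$, the supremum is
attained at $\zeta=(z_1,\ldots,z_n)$, by the choice of the $b_k$. Hence
\[
\frac{\sigma^2(f,\tP_2)}{2}=2\sum_kb_kz_k+Q_2(\Psi_1)
<2\sum_kb_kz_k+Q_1(\Psi_C)\le\frac{\sigma^2(f,\tP_1)}{2C}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:class}]
By Theorem \ref{thm:index}, (a) and (b) are both equivalent to
$\sup_{\mathscr{C}}\gamma<\infty$. This implies (c) by Theorem \ref{thm:main},
and (c) implies (d). Suppose that $\sup_{\mathscr{C}}\gamma=\infty$. For each
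$n\ge1$, the preceding proof gives a star $(\X_n,\pi_n,q_n)$ and a centred $f_n$
for which $\sigma^2$ equals one under the second family and exceeds $4^n$ under
the first. In particular $\pi_n(f_n^2)\le1$.

On the disjoint union of the stars, let $\pi:=\sum_n2^{-n}\pi_n$, and let
$f:=f_n$ on $\X_n$. Choose a noiseless state $o_n\in\X_n$, and put $o_0:=o_2$.
For $x\in\X_n$, let
\[
q(x,\cdot):=\tfrac12q_n(x,\cdot)+\tfrac14\delta_{o_{n-1}}+\tfrac14\delta_{o_{n+1}}.
\]
A proposal to leave $\X_n$ is rejected unless $x=o_n$, as it cannot be reversed.
The Dirichlet form is thus the sum of those of the stars, with coefficients
$2^{-n-1}$, and of positive multiples of $(g(o_n,1)-g(o_{n+1},1))^2$. Dropping
the latter in \eqref{eq:variational} gives
$\sigma^2(f,\tP_2)\le\sum_n2^{1-n}=2$. Since $f_n$ is centred, a test function on
the $n$th star can be shifted to vanish at $o_n$ and then extended by zero. This
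gives $\sigma^2(f,\tP_1)\ge2^{1-n}4^n$ for all $n$, so (d) fails.
\end{proof}

\section{Applications}\label{sec:applications}

Importance sampling and approximate Bayesian computation (ABC) lead to weights of
the form
\begin{equation}\label{eq:average}
W_x=\frac1N\sum_{k=1}^N\omega_x(V_k),
\end{equation}
where $\omega_x:[0,1]^d\to[0,\infty)$ has unit integral. We call
$(V_1,\ldots,V_N)$ a \emph{design} if the average of the laws of the $V_k$ is
uniform. The \emph{independent design} consists of independent uniform points.
We compare designs without any further assumption on $\omega_x$, and then show
that the constants of Theorem \ref{thm:main} are sharp.

\subsection{Stratification with arbitrary integrands}

The \emph{stratified design} partitions the cube into $N$ sets of equal volume
and draws one uniform point from each, independently. Andrieu and Vihola
\cite[Section 6.2]{av16} proved that it improves on the independent design when
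$\omega_x$ is a multiple of an indicator. They noted that general ABC kernels
require further conditions. The answer in general depends on the acceptance rule.

\begin{thm}\label{thm:strat}
Let $\tP_1$ and $\tP_2$ use the stratified and the independent design,
respectively. For all $f\in L^2(\pi)$,
\[
\var(f,\tP_1^\B)\le\var(f,\tP_2^\B)\qquad\text{and}\qquad
\sigma^2(f,\tP_1^\M)\le2\sigma^2(f,\tP_2^\M).
\]
The same holds if the weight is a product of any finite number of independent
factors of the form \eqref{eq:average}, each stratified in $\tP_1$. On the other
hand, there are examples with $\var(f,\tP_1^\M)>\var(f,\tP_2^\M)$.
\end{thm}

\begin{proof}
Fix $x$ and $s>0$, and let $L_k$ be the mean of $e^{-s\omega_x}$ over the $k$th
stratum. By the inequality of arithmetic and geometric means,
\[
\E[e^{-sW_1}]=\prod_{k=1}^NL_k(s/N)\le\Big(\frac1N\sum_{k=1}^NL_k(s/N)\Big)^N=\E[e^{-sW_2}],
\]
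where $L_k$ is regarded as a function of $s$. (A similar argument is used for
maxima in \cite{grs}.) Integrating against $e^{-st}\ud s$ gives the Stieltjes
order. That order is preserved under multiplication by an independent weight, as
conditioning on the latter shows, so the factors of a product can be replaced one
at a time. Theorem \ref{thm:main} now yields both inequalities.

For the last claim we use, up to an affine change, the example of Goldstein,
Rinott and Scarsini \cite[Example 4.2]{grs}. Let $d=1$ and $N=2$, with the two
halves of $[0,1]$ as strata. Let $\omega$ equal $1$, $0$ and $2$ on $[0,\frac12]$,
$(\frac12,\frac34]$ and $(\frac34,1]$. Then
$\E[(W_1-1)_+]=\frac14>\frac3{16}=\E[(W_2-1)_+]$, so the convex order fails.
Apply Theorem \ref{thm:converse} with $C=1$, taking $\omega_x=1$ at the noiseless
states.
\end{proof}

\subsection{Dependent designs}

A design has \emph{gain at most} $\beta\ge1$ if, for every bounded $\varphi$, the
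variance of $N^{-1}\sum_k\varphi(V_k)$ is at most $\beta$ times its value under
the independent design. Pairwise independent uniform points have $\beta=1$. Owen
\cite{owen} proved that one may take $\beta=N/(N-1)$ for Latin hypercube samples,
and $\beta=e$ for scrambled $(0,m,d)$-nets in a base at least $\max\{d,2\}$. Such
variance bounds imply no convex order, but they do control the odds ratio.

\begin{thm}\label{thm:design}
Let $\tP_1$ use a design with gain at most $\beta$, and let $\tP_2$ use any
design with the same $N$ and the same integrands. Then
$\bar\kappa_\B\le1+\beta$. Consequently, Theorem \ref{thm:main} holds with
$K\le(1+\beta)^2$ for Barker's rule and $K\le2(1+\beta)^2$ for the MH rule.
\end{thm}

\begin{proof}
Fix $x$ and $t>0$, write $\omega=\omega_x$, and let $m_i,s_i$ refer to Barker's
rule. Put $\chi:=t/(t+\omega/N)$ and $a_j:=\int\omega\chi^j$, so that $a_1>0$ and
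$a_2\ge a_1^2$. The weight $W_2$ is at least each of its $N$ summands, which
gives $m_2(t)\le a_1$. Jensen's inequality gives $m_2(t)\le t/(t+1)$. Hence
\[
\frac{s_2(t)}{m_2(t)}\ge\max\Big\{\frac{1-a_1}{a_1},\frac1t\Big\}.
\]

For the first design, let $Y:=N^{-1}\sum_k(\omega\chi)(V_k)$, which has mean
$a_1$. By the Cauchy-Schwarz inequality,
$Y^2/W_1\le N^{-1}\sum_k(\omega\chi^2)(V_k)$, with $0/0:=0$. The function
$\omega\chi=Nt(1-\chi)$ is bounded, so
$\E[Y^2]\le a_1^2+\beta t(a_1-a_2)$. Using the Cauchy-Schwarz inequality again,
and then $\beta\ge1$ and $a_2\ge a_1^2$,
\[
\frac{a_1^2}{m_1(t)}\le\E\Big[\frac{Y^2}{W_1}+\frac{Y^2}{t}\Big]
\le a_2+\beta(a_1-a_2)+\frac{a_1^2}{t}
\le a_1^2+\beta(a_1-a_1^2)+\frac{a_1^2}{t}.
\]
Thus $s_1(t)/m_1(t)\le\beta(1-a_1)/a_1+1/t\le(1+\beta)s_2(t)/m_2(t)$.
\end{proof}

Latin hypercube samples and these scrambled nets are therefore within an absolute
factor of the best design, whatever the target, proposal, integrand, dimension
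and sample size. The same is true of the independent design. For a single average
\eqref{eq:average}, no dependence between the points can reduce $\sigma^2$ by more
than a factor eight under the MH rule, or four under Barker's.

\subsection{Extremal examples}

\begin{prop}\label{prop:sharp}
Consider the supremum of $\sigma^2(f,\tP_1)/\sigma^2(f,\tP_2)$ over all targets,
proposals, functions and weight families for which the denominator is positive
and finite.
\begin{enumerate}[label=(\alph*)]
\item For either rule and any $\lambda>1$, the supremum under the constraint
$\bar\gamma\le\lambda$ is $\lambda^2$.
\item For the MH rule, the supremum under the constraint that
$Q_x^{(1)}\leS Q_x^{(2)}$ for all $x$ is $2$.
\end{enumerate}
\end{prop}

\begin{proof}
The upper bounds are in Theorem \ref{thm:main}. For $p\in(0,1)$ and $L>1$, define
the weight distribution
\[
T_{p,L}:=p\delta_1+(1-p)\big(L^{-1}\delta_L+(1-L^{-1})\delta_0\big).
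\]

For (a), fix $a\in(1,\lambda)$ and let $Q_1=T_{p,L}$ and $Q_2=T_{ap,L}$. Comparing
the coefficients of the two mixtures gives $m_2\le am_1$ and
$s_1\le s_2(1-p)/(1-ap)$. Fix $p$ so small that $\gamma\le\kappa\le\lambda$ for
all $L$. Let $\pi$ be uniform on $\{0,\ldots,n\}$, and let $q$ be the simple
symmetric random walk, holding with probability $\frac12$ at the two ends. Use
$\delta_1$ at the ends and $Q_i$ elsewhere. Let $f(n)=1$, $f(0)=-1$ and $f=0$
otherwise.

In \eqref{eq:variational} for $\tP_2$, keep only the moves between unit weights,
and apply the Cauchy-Schwarz inequality along the path. For $\tP_1$, use test
functions of $x$ alone which are affine on $\{1,\ldots,n-1\}$ and constant across
the two end edges. Since $\int c(w,u)Q_1(\ud w)Q_1(\ud u)\le p^2c(1,1)+3/L$, we
obtain
\[
\sigma^2(f,\tP_2)\le\frac{4n}{(n+1)a^2p^2c(1,1)},\qquad
\sigma^2(f,\tP_1)\ge\frac{4(n-2)}{(n+1)(p^2c(1,1)+3/L)}.
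\]
Let $n,L\to\infty$, and then $a\uparrow\lambda$.

For (b), let $Q_1=(n\delta_{1/n}+\delta_n)/(n+1)$ and $Q_2=T_{p,L}$ with
$p=4/(n+4)$. Using $4t\le(t+1)^2$,
\[
\frac{m_1^\B(t)}{t}=\frac{t+1}{(t+1)^2+(n+n^{-1}-2)t}
\ge\frac{4}{(n+n^{-1}+2)(t+1)}>\frac{p}{t+1}.
\]
So $\phi(t):=m_1^\B(t)/t-p/(t+1)$ extends to a positive continuous function on
$[0,\infty)$, with $\phi(t)=(1-p)/t+O(t^{-2})$ at infinity. It follows that
$(1-p)/\phi(t)-t$ is bounded. If $L$ exceeds its supremum, then
\[
\frac{m_1^\B(t)}{t}\ge\frac{p}{t+1}+\frac{1-p}{t+L}=\frac{m_2^\B(t)}{t},
\]
that is, $Q_1\leS Q_2$. However, $m_1^\M(1)=2/(n+1)$ and $m_2^\M(1)\ge p$, so
$\gamma_\M\ge2(n+1)/(n+4)$ by \eqref{eq:accept}. Apply Theorem \ref{thm:converse}
and let $n\to\infty$.
\end{proof}

\section{Discussion and perspectives}\label{sec:discussion}

We have shown that the comparison of two pseudo-marginal algorithms reduces to a
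variational problem at one state, at the price of a square which is unavoidable
in general. For both rules, exact ordering is characterised by the order of
$t\mapsto\E[c(W,t)]$. The reason is that the test functions \eqref{eq:psi} are
convex for the MH rule, and are operator convex in the sense of L\"owner for
Barker's rule. The latter fact was suggested by the interpolation theory of
Hilbert spaces, where $c_\B$ arises as a quadratic $K$-functional \cite{ameur},
although we use no result from that theory.

Several questions remain. We have no closed formula for $\gamma_\M$, and for a
given pair of square integrable weights we locate the best constant only between
$\gamma$ and $\gamma^2$. For special pairs, the bounds of
\cite{stl,dpdk,sherlock} can be better than $\gamma^2$. Our converse concerns
conditions imposed state by state, and does not identify the necessary and
sufficient condition when each algorithm must use one weight distribution at all
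states. Finally, Proposition \ref{prop:resolvent} relies on the proposed weight
being drawn independently of the current one, so correlated pseudo-marginal
algorithms need a different argument.

\appendix

\section{Proof of Lemma \ref{lem:rep}}\label{app:rep}

We first show that for every anchored environment,
\begin{equation}\label{eq:rep}
\Psi_1(w)=\ell w+\int\big(w-c(w,t)\big)\tau(\ud t),
\end{equation}
with $\ell\in\R$ and a finite non-negative measure $\tau$ on $(0,\infty)$.

For the MH rule, $\Psi_1$ is a supremum of convex functions of $w$, and
$|\Psi_1(w)|/w$ is bounded by \eqref{eq:growth}. So $\Psi_1$ is convex with
bounded derivative. Then \eqref{eq:rep} holds with $\tau$ its second derivative
in the sense of distributions.

For Barker's rule, let $w>0$ and $\mu_k:=p_k/(1+w/t_k)$. Then
\[
\frac{\Psi_1(w)}{w}=\sup_z\Big[2bz-\sum_k\mu_k(z-z_k)^2\Big]
=\min_{j_1+\cdots+j_n=b}\ \sum_k\Big(\frac{j_k^2}{\mu_k}+2j_kz_k\Big).
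\]
This is Thomson's principle for a star network. It follows from
$2j_k(z-z_k)-\mu_k(z-z_k)^2\le j_k^2/\mu_k$, with equality when $z$ is optimal
and $j_k=\mu_k(z-z_k)$. The function being minimised is $E_0(j)+wE_1(j)$, where
\[
E_0(j):=\sum_k\Big(\frac{j_k^2}{p_k}+2j_kz_k\Big),\qquad
E_1(j):=\sum_k\frac{j_k^2}{p_kt_k}.
\]
The quadratic part of $E_0$ is positive definite, and $E_1\ge0$. Simultaneous
diagonalisation gives affine coordinates $y$ on the hyperplane $\sum_kj_k=b$ in
which $E_0=a_0+\sum_iy_i^2$ and $E_1=a_1+\sum_id_i(y_i-e_i)^2$, with $d_i\ge0$.
Minimising in each coordinate,
\[
\frac{\Psi_1(w)}{w}=a_0+a_1w+\sum_{i:\,d_i>0}e_i^2\,\frac{w}{w+1/d_i}.
\]
The left hand side is bounded, so $a_1=0$. As $w-c_\B(w,t)=w^2/(w+t)$, this is
\eqref{eq:rep} with a finitely supported $\tau$.

The representation \eqref{eq:rep} is unique, even among signed measures. For the
MH rule this follows by differentiation. For Barker's rule, where we only use
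finitely supported measures, it is the uniqueness of partial fractions. Now
$\xi^2F+2\xi\theta G-\theta^2H$ is the function $\Psi_1$ of the environment with
$\xi b$ and $\theta z_k$ in place of $b$ and $z_k$. Taking
$(\xi,\theta)=(1,0)$, $(0,1)$ and $(1,1)$ represents $F$, $-H$ and $G$ in the form
\eqref{eq:rep}, with measures $\tau_F$, $\tau_H$ and $\tau_G$, the last of them
signed. By uniqueness, $\xi^2\tau_F+2\xi\theta\tau_G+\theta^2\tau_H\ge0$ for all
$\xi$ and $\theta$. Absorbing $w\tau_H((0,\infty))$ into the linear term gives
the stated form of $H$. Finally, by dominated convergence,
\[
\ell_F=\lim_{w\downarrow0}F(w)/w\ge0\qquad\text{and}\qquad
\ell_H=\lim_{w\to\infty}H(w)/w\ge0.
\]
This proves the lemma.\qed

\end{document}
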